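# The Cubic Exponent of Knowledge Base Satisfiability in SHI: Tight Bounds for Analytic Tableaux and Conditional Bounds for All Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen's cut-free tableau procedure checks satisfiability of an SHI knowledge base of size $n$ in time $2^{O(n^3)}$. We prove that the cubic exponent is optimal for a broad class of analytic calculi, which may use analytic cuts, fresh individuals, caching, learned conflicts and free terminological reasoning. More precisely, for every connected ABox graph of degree at most three and treewidth at least three, the worst-case exponent is the product of the treewidth, the TBox size and the RBox size (taken no larger than the TBox size). For arbitrary algorithms our lower bounds are conditional. Time $2^{o(n^3)}$ would give $\mathrm{NTIME}(n^3)\subseteq\mathrm{DTIME}(2^{o(n^3)})$. Under the Exponential Time Hypothesis, time $2^{o(N^3/\log N)}$ is impossible, where $N$ is the ontology size plus the number of individuals. Dropping transitive roles, inverse roles or role hierarchies lowers the exponent to quadratic, and the corresponding quadratic lower bounds hold already for ALC.

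**Keywords:** description logics, ABoxes, tableaux, proof complexity, fine-grained complexity.

## 1 Introduction

A knowledge base in a description logic combines an ontology, made of an RBox and a TBox, with data, given as an ABox. The basic reasoning problem, *Sat*, asks whether they have a common model. It is ExpTime-complete for all logics between ALC and SHI [21], and a procedure is usually called optimal if it runs in exponential time. This leaves open how the data and the ontology interact in the exponent.

Nguyen [16] gave a cut-free ExpTime tableau procedure for *Sat* in SHI. An earlier procedure of Goré and Nguyen [8] used analytic cuts and did not handle ABoxes. The bound of [16] is exponential in a closure that has one formula for each combination of an individual, a concept and a subrole. With $m$ individuals, a TBox of size $t$ and an RBox of size $k$, it is $2^{O(mtk)}$. One could hope that cuts, better caching or a different algorithm would replace this product by a sum.

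We show that all three factors are needed, unconditionally for analytic calculi and conditionally for arbitrary algorithms. The table lists the exponents. Here $n$ is the size of the knowledge base and $N=m+t+k$.

| | ALC, ALCHI, SI, SH | SHI |
|---|---|---|
| Upper bound on time | $O(N^2)$, hence $O(n^2)$ | $O(N^3)$, hence $O(n^3)$ |
| Analytic refutations, unconditionally | $\Omega(n^2)$ | $\Omega(n^3)$ |
| All algorithms, under the Exponential Time Hypothesis (ETH) | not $o(N^2/\log N)$ | not $o(N^3/\log N)$ |
| All algorithms, if $\mathrm{NTIME}(n^d)\not\subseteq\mathrm{DTIME}(2^{o(n^d)})$ | not $o(n^2)$, using $d=2$ | not $o(n^3)$, using $d=3$ |

The last two rows cannot be made unconditional without proving P ≠ NP (Theorem 3.3(c)).

Parameterized reasoning in description logics is studied in [10, 20], and the connection between ABoxes and constraint satisfaction in [4]. Glimm and Kazakov [7] showed that transitivity, inverses and hierarchies together raise the complexity class once role conjunctions are added. We know of no earlier lower bound showing that their cost in plain SHI multiplies with that of the ABox. Marx's bound for constraint satisfaction [15] does not give one, because its instances list domains and relations explicitly. We need a domain of size $2^{tk}$ from an ontology of size $O(t+k)$.

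We use several known techniques:

- type elimination [17] and the model graphs of [16];
- parity constraints on expanders [22], random restrictions [2], proofs over local predicates [1], and the cops-and-robber view of parity constraints [6];
- Beneš networks [3], which serve a related purpose in [5];
- the division of a computation into blocks [12], with enumeration of head movements as in [23].

Section 2 fixes notation. Section 3 defines analytic refutations, presents our encoding and states the results. Section 4 contains the proofs, and Section 5 concludes.

## 2 Notation and Semantics of SHI

A *role* is a role name $r$ or its inverse $r^-$. An *RBox* $\mathcal R$ is a finite set of axioms $R\sqsubseteq S$ and $R\circ R\sqsubseteq R$. We write $\sqsubseteq_{\mathcal R}$ for the reflexive and transitive closure of the inclusions and their inverses. A role is *transitive* if it or its inverse has a transitivity axiom.

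*Concepts* are built from $\top$, $\bot$ and concept names by $\neg,\sqcap,\sqcup,\forall R,\exists R$, with the usual semantics. They are kept in negation normal form, and $\overline C$ is the normal form of $\neg C$. A *TBox* $\mathcal T$ is a finite set of axioms $C\sqsubseteq D$. Each axiom is identified with the concept $\overline C\sqcup D$, which must hold everywhere. The pair $(\mathcal R,\mathcal T)$ is an *ontology*.

An *ABox* $\mathcal A$ is a nonempty finite set of assertions $a{:}A$ and $R(a,b)$ over the names of the ontology. A complex assertion $a{:}C$ is replaced, at linear cost, by $a{:}A$ and $A\sqsubseteq C$ with $A$ fresh. The *ABox graph* joins two individuals if they share a role assertion.

The logic ALCHI forbids transitivity axioms, SI forbids role inclusions, SH forbids inverses, and ALC forbids all three.

Sizes count symbols, each name being one symbol. Throughout, $n$ is the size of $(\mathcal R,\mathcal T,\mathcal A)$, $t=|\mathcal T|$, $k=|\mathcal R|+1$, $m$ is the number of individuals, and $w$ is the treewidth of the ABox graph.

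Let $\mathit{sub}$ be the closure of $\mathcal T$ under subconcepts and $C\mapsto\overline C$, and let
$$\mathit{cl}=\mathit{sub}\cup\{\forall R.C,\ \exists R.\overline C \mid \forall S.C\in \mathit{sub},\ R\sqsubseteq_{\mathcal R}S\}.$$
Then $|\mathit{sub}|=O(t)$ and $|\mathit{cl}|=O(tk)$. Following [16], put
$$\mathrm{Trans}(X,R)=\{D\mid\forall R.D\in X\}\cup\{\forall S.D\in X\mid R\sqsubseteq_{\mathcal R}S,\ S\text{ transitive}\}.$$
A pair $(X,Y)$ is *$R$-compatible* if $\mathrm{Trans}(X,R)\subseteq Y$ and $\mathrm{Trans}(Y,R^-)\subseteq X$. A set of concepts is *saturated* if:

- it contains neither $\bot$ nor a pair $A,\neg A$;
- it contains both conjuncts of each of its conjunctions and a disjunct of each of its disjunctions;
- with $\forall S.C$ it contains $\forall R.C$ for all $R\sqsubseteq_{\mathcal R}S$.

**Lemma 2.1** ([16, Lemma 4.4]). *Consider a finite graph with edges labelled by roles and nodes labelled by saturated sets. Suppose the labels at the ends of each $R$-edge are $R$-compatible, and each node containing $\exists R.C$ has an $R$-edge to a node containing $C$. Then $\mathcal R$ has a model on the set of nodes that includes all the edges and in which every node satisfies its label.*

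## 3 The Cost of Checking Satisfiability in SHI

We first define the calculi to which the unconditional bound applies.

A *term* is an individual or an expression $f_E(u)$, where $u$ is a term and $E=\exists R.C\in\mathit{cl}$. Its *root* is the individual it contains. Interpretations are equipped with total *witness functions* $f_E$: if $x$ satisfies $E$, then $f_E(x)$ is an $R$-successor of $x$ satisfying $C$. An *analytic assertion* has the form $u{:}C$ with $u$ a term and $C\in\mathit{cl}$.

**Definition 3.1.** An *analytic refutation* of $(\mathcal R,\mathcal T,\mathcal A)$ is a finite directed acyclic graph. Each node $v$ has a finite set $X_v$ of analytic assertions and a *focus* $F_v$ of one or two individuals. There is an initial node with $X_v=\emptyset$, and every node $v$ satisfies the following condition.

> Let $\mathcal I$ be any model, with witness functions, of the ontology, of the assertions of $\mathcal A$ that mention only $F_v$, and of the members of $X_v$ rooted in $F_v$. Then $v$ has a successor $v'$ such that all members of $X_{v'}\setminus X_v$ are rooted in $F_v$ and true in $\mathcal I$.

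A satisfiable knowledge base has no refutation, since a model would determine an infinite path.

The definition is deliberately generous. It covers the usual expansion rules, including those that create individuals as in [13], and cuts on $\mathit{cl}$. Nodes can be shared and successors can forget assertions, which covers caching, backjumping and learned conflicts. A single step can perform any amount of reasoning about two individuals and their anonymous descendants.

All our lower bounds use one encoding. Fix a number $d$ and a finite set of *flags*, and let $t\ge 2$ and $1\le k\le t$ be parameters. A *memory* is a function
$$z:\{0,\dots,d\}\times[k]\times[t]\to\{0,1\}.$$
Its *bank* $\beta$ is the string of $tk$ bits $z(\beta,\cdot,\cdot)$. A *checker* is a deterministic machine that receives a flag, the numbers $t,k$, and read-only random access to a memory. It uses $O(\log t)$ work space and always halts, accepting or rejecting. Every logspace property has a checker.

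A *network* consists of:

- a finite directed graph with edge colours in $\{1,\dots,d\}$, in which no vertex has two incoming edges of one colour, or an incoming and an outgoing edge of one colour;
- a flag $\gamma_a$ for each vertex $a$;
- *pins* $(a,j,i,c)$, with at most one $c\in\{0,1\}$ for each $(a,j,i)$.

A *solution* gives each vertex $a$ a memory $z_a$ that the checker accepts with flag $\gamma_a$. The ends of an edge of colour $\beta$ must have the same bank $\beta$, and a pin requires $z_a(0,j,i)=c$.

One step of a fixed checker is computed by a Boolean circuit of size $O(t)$. Its inputs are the $O(\log t)$ configuration bits $Z_l$ and the bit $V$ being read. Its outputs are:

- the bits $Z'_l$ of the next configuration;
- $\mathit{Go}$ and $\mathit{Rej}$, true in non-halting and in rejecting configurations respectively;
- $\mathit{Row}_{\beta,j}$ and $\mathit{Col}_i$, true when the configuration reads an address with those coordinates.

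The address decoders take $O(t+k)$ gates and the rest takes $(\log t)^{O(1)}$. We use the inputs and gates as concept names, and write $V^1=V$ and $V^0=\neg V$.

The RBox contains, for all $\beta$ and $j$,
$$r\sqsubseteq r_\beta\sqsubseteq s_{\beta,j}\sqsubseteq s,\qquad s_{\beta,j}\circ s_{\beta,j}\sqsubseteq s_{\beta,j},\qquad g_{\beta,j}\sqsubseteq s_{\beta,j},\qquad g_{\beta,j}\sqsubseteq g .$$
The TBox contains the following axioms, one for each value of the indices shown.

- **(T1)** $I_\gamma\sqsubseteq I\sqcap\exists r.B_\gamma$ and $B_\gamma\sqsubseteq \mathit{Run}\sqcap C_\gamma$, where $C_\gamma$ is the conjunction of literals describing the initial configuration for $\gamma,t,k$.
- **(T2)** $\mathit{Run}\sqsubseteq\neg\mathit{Rej}$ and, for each gate, an axiom saying that it has the correct value on $\mathit{Run}$.
- **(T3)** $\mathit{Run}\sqcap\mathit{Go}\sqsubseteq\exists r.\mathit{Run}$, $\ \mathit{Run}\sqcap Z'_l\sqsubseteq\forall r.Z_l$, $\ \mathit{Run}\sqcap\neg Z'_l\sqsubseteq\forall r.\neg Z_l$.
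- **(T4)** $I\sqsubseteq\exists s_{\beta,j}^-.W$, $\ W\sqsubseteq P_{i,0}\sqcup P_{i,1}$, $\ P_{i,c}\sqsubseteq\forall s.\neg Q_{i,1-c}$.
- **(T5)** $\mathit{Run}\sqcap\mathit{Row}_{\beta,j}\sqsubseteq\exists g_{\beta,j}.\top$, $\ \mathit{Run}\sqcap\mathit{Col}_i\sqcap V^c\sqsubseteq\forall g.Q_{i,c}$.

No axiom mentions both $i$ and $j$, so $|\mathcal T|=O(t)$ and $|\mathcal R|=O(k)$. The *ABox of a network* contains $a{:}I_{\gamma_a}$ for each vertex and $r_\beta(a,a')$ for each edge $a\to a'$ of colour $\beta$. For each pin it contains $p_{i,c}{:}P_{i,c}$ and $s_{0,j}(p_{i,c},a)$. The pins use at most $2t$ additional individuals.

For $k=1$ there is an *ALC version*. Its RBox is empty, a pin is the assertion $a{:}P_{0,i,c}$, and (T4) and (T5) are replaced by
$$I\sqsubseteq P_{\beta,i,0}\sqcup P_{\beta,i,1},\qquad P_{\beta,i,c}\sqsubseteq\forall r.P_{\beta,i,c}\sqcap\forall r_\beta.P_{\beta,i,c},$$
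$$\mathit{Run}\sqcap\mathit{Row}_{\beta,1}\sqcap\mathit{Col}_i\sqcap P_{\beta,i,c}\sqsubseteq V^c .$$

**Example 3.2.** By (T4), an individual $a$ has an $s_{\beta,j}$-predecessor for each $j\in[k]$, and this predecessor stores $t$ bits. Given $r_\beta(a,a')$, transitivity connects it to every element through which the checker of $a'$ reads row $j$ of bank $\beta$. Thus one role assertion makes two individuals agree on $tk$ bits. ◁

We can now state the results.

**Theorem 3.3 (Upper bounds).**

*(a) Sat for SHI is decidable in time $2^{O((w+1)tk)}n^{O(1)}$. Every unsatisfiable knowledge base has an analytic refutation with at most that many nodes.*

*(b) Sat for ALCHI, SI and SH is decidable in time $2^{O(mt+tk)}n^{O(1)}$.*

*(c) If P = NP, then Sat for SHI is decidable in time $2^{O(tk)}n^{O(1)}$.*

**Theorem 3.4 (Analytic refutations).** *There are constants $\delta>0$ and $t_0$ with the following property. Let $G$ be a connected graph of maximum degree at most three and treewidth $w\ge3$. Let $t\ge t_0$ and $1\le k\le t$. Then there is an unsatisfiable SHI knowledge base with ABox graph $G$ and*
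$$|\mathcal A|=O(|V(G)|),\qquad|\mathcal T|=O(t),\qquad|\mathcal R|=O(k),$$
*all of whose analytic refutations have at least $2^{\delta wtk}$ nodes. Its ontology depends only on $t$ and $k$. For $k=1$ it can be taken in ALC.*

**Corollary 3.5.** *In the worst case, smallest analytic refutations have $2^{\Theta(n^3)}$ nodes for SHI and $2^{\Theta(n^2)}$ nodes for ALC. On some SHI knowledge bases of size $n$, the procedure of [16] builds $2^{\Omega(n^3)}$ nodes under every expansion strategy.*

**Theorem 3.6.** *Assume ETH and let $N=m+t+k$. Then Sat for SHI is not decidable in time $2^{o(N^3/\log N)}$, and Sat for ALC is not decidable in time $2^{o(N^2/\log N)}$.*

The ABoxes behind Theorem 3.6 are dense. For the total size $n$ we obtain tight bounds from different assumptions, which we do not know how to derive from ETH. NTIME refers to multitape Turing machines.

**Theorem 3.7.**

*(a) If Sat for SHI is decidable in time $2^{o(n^3)}$, then $\mathrm{NTIME}(n^3)\subseteq\mathrm{DTIME}(2^{o(n^3)})$.*

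*(b) If Sat for ALC is decidable in time $2^{o(n^2)}$, then $\mathrm{NTIME}(n^2)\subseteq\mathrm{DTIME}(2^{o(n^2)})$.*

*(c) Suppose there is a constant $c$ such that, for every fixed ALC TBox, Sat is decidable in time $O(2^{c|\mathcal A|})$. Then $\mathrm{NTIME}(n^2)\subseteq\mathrm{DTIME}(2^{\varepsilon n^2})$ for every $\varepsilon>0$.*

## 4 Proofs of the Upper and Lower Bounds

### 4.1 Upper Bounds

A *type* is the set of all concepts of $\mathit{cl}$ true at some element of some model of the ontology.

The types can be computed in time $2^{O(tk)}$ by elimination. Start with the saturated subsets of $\mathit{cl}$ that include $\mathcal T$ and contain exactly one of $C,\overline C$ for each $C\in\mathit{cl}$. Repeatedly delete a set $X$ if, for some $\exists R.C\in X$, no remaining $Y\ni C$ makes $(X,Y)$ $R$-compatible. No type is deleted, and every surviving set is a type by Lemma 2.1.

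**Lemma 4.1.** *A knowledge base is satisfiable iff its individuals can be given types $\tau_a$ such that $A\in\tau_a$ for each assertion $a{:}A$, and $(\tau_a,\tau_b)$ is $R$-compatible for each assertion $R(a,b)$.*

*Proof.* A model provides such types. Conversely, take one node for each type and one for each individual, and draw an $R$-edge for every $R$-compatible pair. Lemma 2.1 gives a model. ◁

*Proof of Theorem 3.3.* Lemma 4.1 reduces *Sat* to a binary constraint problem on the ABox graph, with a domain of size $2^{O(tk)}$. Written out, this is an instance of an NP problem of size $2^{O(tk)}n^{O(1)}$, which proves (c). A tree decomposition of width $O(w+1)$ can be found in time $2^{O(w)}n^{O(1)}$ [18]. Dynamic programming on it gives the time bound in (a).

For the refutation, take a rooted tree decomposition of width $w$ with at most $m$ bags. Create a node $(B,f)$ whenever:

- $B$ is a bag;
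- $f$ assigns types to a subset of $B$ that includes the intersection of $B$ with its parent;
- $f$ does not extend to a solution of the constraints on the individuals in the subtree at $B$.

Its label is $\{a{:}C\mid C\in f(a)\}$. The initial node consists of the top bag and the empty assignment.

If $f$ is undefined on some $a\in B$, branch over the types of $a$, with focus $\{a\}$. If $f$ is total on $B$ and violates the constraint of an assertion, the node is a leaf focused on that assertion. Otherwise, for some child $B'$ of $B$, the restriction of $f$ to $B\cap B'$ has no extension to the subtree at $B'$. That restriction gives the only successor. This proves (a).

For (b), enumerate all families of sets $\sigma_a\subseteq\mathit{sub}$ that contain the names asserted of $a$ and exactly one of $C,\overline C$ for each $C\in\mathit{sub}$. There are $2^{O(mt)}$ families. For each, compute the least sets $X_a\supseteq\sigma_a$ that satisfy the third saturation condition and are compatible along all role assertions. Accept if every $X_a$ is contained in a type.

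If the knowledge base has a model, the family read off from it is accepted. Conversely, suppose each $X_a$ holds at an element $x_a$ of a model of the ontology. Then $X_a\cap\mathit{sub}=\sigma_a$, and $X_a$ is saturated and includes $\mathcal T$.

Add nodes labelled $X_a$, with the ABox edges, to the graph of all types. For each $\exists R.C\in X_a$, add an $R$-edge from $a$ to the type $\tau$ of a witness for it at $x_a$. Clearly $\mathrm{Trans}(X_a,R)\subseteq\tau$. Also $\mathrm{Trans}(\tau,R^-)\subseteq\mathit{sub}$: in SH this set is empty, in ALCHI it contains only fillers of universal restrictions, and in SI we have $\mathit{cl}=\mathit{sub}$. Its members hold at $x_a$, so they lie in $\sigma_a$. Lemma 2.1 gives a model. ◁

### 4.2 Correctness of the Encoding

**Lemma 4.2.** *A network has a solution iff its ABox is satisfiable with the ontology of Section 3. The same holds for the ALC version.*

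*Proof.* Take a model. For each vertex $a$ and all $\beta,j$, choose an $s_{\beta,j}$-predecessor $e_{a,\beta,j}$ of $a$ in $W$. The *source* of the address $(\beta,j,i)$ at $a$ is:

- $p_{i,c}$, if $\beta=0$ and there is a pin $(a,j,i,c)$;
- $e_{a',\beta,j}$, if there is an edge $a'\to a$ of colour $\beta$;
- $e_{a,\beta,j}$ otherwise.

Let $z_a(\beta,j,i)$ be the pinned value in the first case. In the other cases let it be the least $c$ such that the source is in $P_{i,c}$. The ends of an edge of colour $\beta$ have the same sources for bank $\beta$, so they agree on it.

By (T1)–(T3), an $r$-path from $a$ describes a run of the checker in which reads are answered by $V$. Suppose an element of this path reads $(\beta,j,i)$ and satisfies $V^c$. By (T5) it has a $g_{\beta,j}$-successor in $Q_{i,c}$. By transitivity of $s_{\beta,j}$, that successor is an $s$-successor of the source. Hence the source is not in $P_{i,1-c}$, and $z_a(\beta,j,i)=c$. The path therefore describes the run on $z_a$, and this run accepts by (T2).

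Conversely, take a solution. For each vertex $a$ build a structure $\mathcal J_a$ with the following elements.

- The individual $a$, in $I$ and $I_{\gamma_a}$.
- *Run elements*, forming an $r$-path from $a$, one for each configuration of the accepting run. They are in $\mathit{Run}$ and carry the values of the circuit, with $V$ false when nothing is read. The first is in $B_{\gamma_a}$.
- For each run element that reads $c$ at $(\beta,j,i)$, a $g_{\beta,j}$-successor in $Q_{i,c}$.
- *Storage elements* $e_{\beta,j}$, in $W$ and in $P_{i,z_a(\beta,j,i)}$ for all $i$, with an $s_{\beta,j}$-edge to $a$.
- Elements $o_{\beta,j}$, in $Q_{i,z_a(\beta,j,i)}$ for all $i$, with an $s_{\beta,j}$-edge from the last run element.
- An element $o$ in all $Q_{i,c}$, with $s$-edges from $a$ and from all run elements.

No other concept names hold. The last two kinds of elements are needed only for Lemma 4.3. Take the disjoint union of the $\mathcal J_a$, add the ABox, and close the roles under the RBox.

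Only the axioms $P_{i,c}\sqsubseteq\forall s.\neg Q_{i,1-c}$ need an argument. An $s$-successor of $e_{\beta,j}$ is reached by an $s_{\beta,j}$-path. This path crosses at most one network edge, necessarily of colour $\beta$, and it cannot reach $o$. So if it ends in $Q_{i,c}$, then $c=z_a(\beta,j,i)$. The same argument applies to the individuals $p_{i,c}$, since bank 0 crosses no network edge.

In the ALC version, the source is $a'$ in the second case above and $a$ itself in the other two. Its value propagates to the run elements and determines $V$. For the converse, let $\mathcal J_a$ consist of $a$, the run elements, and an $r_\beta$-successor $o_\beta$ of $a$ for each $\beta$. The names $P_{\beta,i,c}$ describe all of $z_a$ at $a$ and at the run elements, and describe bank $\beta$ at $o_\beta$. The union of these structures with the ABox satisfies all axioms. ◁

### 4.3 Lower Bound for Analytic Refutations

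Let $\ell=\lfloor\sqrt{tk}\rfloor$ and $b=\ell^2\ge tk/4$. Let $H$ be the multigraph on $\mathbb Z_\ell^2$ that joins $(x,y)$ to
$$(x+2y,\,y),\quad(x+2y+1,\,y),\quad(x,\,y+2x),\quad(x,\,y+2x+1),$$
with loops omitted. Its degree is at most 8. There is an absolute constant $\eta>0$ such that every set $U$ of at most $b/2$ vertices has at least $\eta|U|$ edges leaving it [11, Section 8].

If deleting a set $D$ leaves no component larger than $b/2$, then $\eta(b-|D|)\le8|D|$. Hence there is an absolute constant $\varepsilon>0$ such that:

> **(E)** Deleting at most $2\varepsilon b$ vertices from $H$ leaves a component with more than $b/2$ vertices.

Let $\Pi$ be the Cartesian product of $G$ and $H$. It has a copy of $H$, the *fibre* of $a$, for each vertex $a$ of $G$. It also has an edge between $(a,h)$ and $(a',h)$ for each edge $aa'$ of $G$ and each $h$. It is connected and has degree at most 11.

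The *star* of a vertex is the set of its edges. Give *charge* 1 to one vertex $(a^*,(0,0))$ and charge 0 to all others. An assignment $z$ of bits to the edges of $\Pi$ is *correct* at a vertex if the sum over its star equals its charge modulo 2. No assignment is correct everywhere. We also use the standard fact that, in a connected multigraph $(V,E)$, every choice of charges with even sum is realized by exactly $2^{|E|-|V|+1}$ assignments.

We turn this system into a network on $G$. Colour the edges of $G$ properly with $1,\dots,5$ and orient them arbitrarily. The bank shared along an edge of $G$ holds the $b$ edges of $\Pi$ above it. Banks $6,\dots,9$ hold the edges inside the fibre. The flag of $a$ lists its incident colours and says whether $a=a^*$. There are no pins.

The checker goes through the vertices of the fibre in a fixed order. For each, it reads the star, keeps the running sum in one control bit, rejects if the result is wrong, and resets that bit. Nothing else in its computation depends on the data. Hence, in accepting runs, the length and the addresses read do not depend on the memory. Moreover, the configuration and the bit read at any given step are determined by one star.

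By Lemma 4.2 the resulting knowledge base is unsatisfiable. It has the sizes and the ABox graph required in Theorem 3.4.

An assignment $z$ determines memories $z_a$, with unused positions set to 0. Suppose $z$ is correct on the fibres of a focus $F$. Let $\mathcal J(F,z)$ be the model built in Lemma 4.2 for the subnetwork induced by $F$.

**Lemma 4.3.** *The models $\mathcal J(F,z)$ can be given witness functions with the following property. For each analytic assertion $\varphi$ with root $a$ there are a vertex $x_\varphi$ in the fibre of $a$ and a set $S_\varphi$ of correct assignments to its star such that, whenever $a\in F$,*
$$\mathcal J(F,z)\models\varphi\iff\text{the restriction of $z$ to the star of $x_\varphi$ lies in } S_\varphi .$$

*Proof.* The elements and edges of $\mathcal J_a$ do not depend on $z$. We show that each concept of $\mathit{cl}$ has, at each element, a truth value that is determined by one star and is independent of $F$. We also choose witnesses inside $\mathcal J_a$ independently of $z$ and $F$. Then every term denotes a fixed element, and the lemma follows.

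The claim holds for concept names. The existential concepts of $\mathit{cl}$ are the following, and the universal ones are their negations.

1. *Those with role $r$, $g$ or $g_{\beta,j}$.* The filler is a literal or $\top$. An element has at most one successor along the role, and we take it as the witness.
2. *$\exists R.W$ with $R\sqsubseteq_{\mathcal R}s^-_{\beta,j}$.* This is false everywhere unless $R=s^-_{\beta,j}$. In that case it holds exactly at the $s_{\beta,j}$-successors of the element $e_{\beta,j}$ of $\mathcal J_a$, which is the witness.
3. *$\exists r_\beta.Q_{i,c}$.* This is false everywhere.
4. *$\exists s_{\beta,j}.Q_{i,c}$.* At $e_{\beta,j}$, at $a$ and at the run elements, this holds iff $z_a(\beta,j,i)=c$, with witness $o_{\beta,j}$. Elsewhere it is false. A neighbour in $F$ changes nothing, since it is reachable only if it shares bank $\beta$.
5. *$\exists s.Q_{i,c}$.* At $a$ and at the run elements this is true, with witness $o$. At $e_{\beta,j}$ it behaves as in case 4. Elsewhere it is false.

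Where no witness has been named, let the function return its argument.

The Boolean concepts of $\mathit{cl}$ are subconcepts of axioms, or their negations. At a run element, their values are determined by its configuration and the bit it reads. At a storage element, they depend on at most one bit, because each axiom of (T4) mentions at most one index $i$. At the remaining elements they are constant, apart from the literals $\neg Q_{i,c}$.

In the ALC version, use the unique $r$-successors and the elements $o_\beta$ as witnesses. Each proper subconcept of one of the three replacement axioms depends on at most one memory bit, and the axioms themselves are true everywhere. ◁

Fix an analytic refutation. Call $\varphi$ *proper* if $S_\varphi$ omits some correct assignment. A vertex of $\Pi$ is *active* at a node $v$ if it equals $x_\varphi$ for a proper $\varphi\in X_v$. An assignment $z$ *fits* $v$ if its restriction lies in $S_\varphi$ for every proper $\varphi\in X_v$. Applying Definition 3.1 to $\mathcal J(F_v,z)$ gives:

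> **(S)** If $z$ fits $v$ and is correct on the fibres of $F_v$, then $z$ fits a successor $v'$ such that $X_{v'}\setminus X_v$ is rooted in $F_v$.

Next we fix part of the assignment at random. Let $\kappa=\lceil1/\varepsilon\rceil$, and take $t_0$ so large that $b\ge\max(\kappa,4)$.

- Divide each fibre into groups of between $\kappa$ and $2\kappa$ vertices. Independently in each group, *freeze* a uniformly random vertex. Each fibre then has at most $\varepsilon b$ frozen vertices.
- By (E), deleting the frozen vertices from the fibre of $a^*$ leaves a component with more than $b/2$ vertices. Let $x^0$ be its first vertex.
- Choose $z^0$ uniformly among the assignments that are incorrect exactly at $x^0$.

An assignment is *admissible* if it agrees with $z^0$ on the stars of all frozen vertices. A node *survives* if an admissible assignment fits it.

**Lemma 4.4.** *There is an absolute constant $\delta_1>0$ such that a node with at least $L$ active vertices survives with probability at most $2^{-\delta_1L}$.*

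*Proof.* Greedily choose a set $U$ of at least $L/(122+2\kappa)$ active vertices that lie in different groups and have pairwise distance at least 3. For each, fix a correct assignment to its star that the node excludes.

Deleting any $U'\subseteq U$ leaves $\Pi$ connected. Indeed, a vertex $(a,h)$ has neighbours of both forms $(a',h)$ and $(a,h')$, and any two of different forms are joined through $(a',h')$. So a path through a member of $U'$ can be diverted through vertices at distance 1 or 2 from it, and these are not in $U$.

Condition on the frozen set, and let $U'$ consist of the frozen members of $U$. Their stars are disjoint, and $x^0\notin U'$. Since $\Pi-U'$ is connected, all correct assignments to these stars have equally many extensions that are incorrect exactly at $x^0$. Hence $z^0$ gives these stars independent, uniformly distributed correct assignments. Each receives its excluded assignment with probability at least $2^{-11}$, and then the node does not survive.

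The members of $U$ are frozen independently, each with probability at least $1/(2\kappa)$. The node therefore survives with probability at most $(1-2^{-12}/\kappa)^{|U|}$. ◁

*Proof of Theorem 3.4.* Put $L=\varepsilon b(w-2)$, which is $\Omega(wtk)$. Suppose the refutation has fewer than $2^{\delta_1L}$ nodes. By Lemma 4.4, we can fix the random choices so that every surviving node has fewer than $L$ active vertices.

Call a vertex $a$ of $G$ *heavy* at $v$ if its fibre has more than $\varepsilon b$ active vertices. Let $Y_v$ be the set of heavy vertices. Then $|Y_v|<w-2$ for every surviving $v$.

For $a\notin Y_v$, delete the active and the frozen vertices from its fibre. By (E), a component with more than $b/2$ vertices remains. Call it the *core* of $a$ at $v$. If $a,a'\notin Y_v$ are adjacent, their cores contain vertices $(a,h)$ and $(a',h)$ with the same $h$, so they are joined by an edge.

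By the theorem of Seymour and Thomas [19], a graph of treewidth $w$ has a *haven* of order $w+1$. This is a function $\mathcal H$ that assigns to each vertex set $Y$ with $|Y|\le w$ a component $\mathcal H(Y)$ of $G-Y$, such that $Y\subseteq Y'$ implies $\mathcal H(Y')\subseteq\mathcal H(Y)$.

We walk through the refutation, maintaining a node $v$ and an assignment $z$ with this invariant:

> $z$ is admissible and fits $v$. It is incorrect at exactly one vertex, which lies in the core of some $a\in\mathcal H(Y_v)$.

The invariant holds for the initial node and $z^0$, since $\mathcal H(\emptyset)=G$.

Given $v$ and $z$, put $Y=Y_v\cup F_v$ and choose $a'\in\mathcal H(Y)\subseteq\mathcal H(Y_v)$. The union of the cores over $\mathcal H(Y_v)$ is connected. Flip $z$ along a path in this union from the incorrect vertex to the core of $a'$. Only the stars of vertices on the path change, and these vertices are neither active nor frozen. So $z$ remains admissible and still fits $v$. Its only incorrect vertex is now in the core of $a'$, and $a'\notin F_v$.

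By (S), $z$ fits a successor $v'$, and no vertex outside the fibres of $F_v$ becomes active. Hence $Y_{v'}\subseteq Y$, so $a'\in\mathcal H(Y_{v'})$. Also, the core of $a'$ at $v'$ includes its core at $v$. The invariant therefore holds at $v'$.

The walk never ends, which is impossible in a finite acyclic graph. ◁

*Proof of Corollary 3.5.* Expanders of degree three have treewidth linear in their size [9]. Apply Theorem 3.4 to them with $t=\Theta(|V(G)|)$, taking $k=t$ for SHI and $k=1$ for ALC. Theorem 3.3(a) gives the matching upper bounds.

Now take a tableau of [16] whose root has status *unsat*. We use the terminology of that paper. Keep the complex nodes of that status, labelled by the concept assertions in their full labels. They form an acyclic graph [16, Lemma 3.3]. Clashes, and all static rules except the converse rule, satisfy Definition 3.1.

The successor of a complex state for $a{:}\exists R.C$ is computed from the assertions about $a$. Its local graph is compared only with the available and disallowed formulas about $a$. So the soundness argument of [16, Lemma 4.1] derives the resulting conflict, required formulas or alternatives from the assertions about $a$ alone.

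A conflict therefore gives a leaf, and branching over alternatives is one step with focus $\{a\}$. Adding required formulas takes at most $m$ steps, as does producing the root label. This yields an analytic refutation at most $O(m)$ times larger than the tableau. ◁

### 4.4 Lower Bounds for Arbitrary Algorithms

A *block system* has variables ranging over strings of $tk$ bits, together with constraints. Each constraint has a bounded number of arguments and is of one of finitely many logspace-decidable kinds. It may also depend on a *parameter string* of at most $tk$ bits. Each variable occurs in a bounded number of constraints.

Such a system gives an equivalent network of proportional size. Colour the variables with boundedly many colours so that variables sharing a constraint have different colours. Make every variable and every constraint a vertex, and draw an edge in each variable's colour to each of its constraints. The checker accepts at variables. The flag of a constraint gives its kind and the colours of its arguments, and its parameter string is pinned in bank 0.

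*Proof of Theorem 3.6.* By ETH and the sparsification lemma [14], 3-SAT is not decidable in time $2^{o(M)}$, where $M$ counts literal occurrences. Repeating literals and clauses, we may assume that every clause has four occurrences and that $M=2^\mu$.

List the occurrences once grouped by variable and once grouped by clause. Regard positions as strings of $\mu$ bits. By Beneš's theorem [3], the permutation between the two lists is a product of $2\mu-1$ stages, computable in polynomial time. Each stage has a fixed coordinate and exchanges some pairs of positions that differ only in that coordinate.

Introduce bit arrays $U_0,\dots,U_{2\mu-1}$ of length $M$, and require that:

1. adjacent entries of $U_0$ belonging to the same variable are equal;
2. each array arises from the previous one by the corresponding stage;
3. the entries of $U_{2\mu-1}$ satisfy the clauses.

These requirements can be met iff the formula is satisfiable.

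Cut the arrays into blocks of length $b$, the largest power of two not exceeding $tk/2$. Requirement 1 relates each block to the next. Requirement 2 relates each block to at most two blocks of the previous array. Requirement 3 concerns single blocks. Each of these constraints is described by $b+O(\log b)$ parameter bits and can be checked in logarithmic space. We obtain a block system with $O(M\mu/(tk))$ variables and constraints.

For SHI, choose $t=k=\lceil(M\mu)^{1/3}\rceil$. The knowledge base has $O(t)$ individuals, including those for the pins. Hence $N=O(t)$ and $N^3/\log N=O(M)$. For ALC, choose $k=1$ and $t=\lceil(M\mu)^{1/2}\rceil$, so that $N^2/\log N=O(M)$. In either case, an algorithm with the excluded running time would decide 3-SAT in time $2^{o(M)}$. ◁

**Lemma 4.5.** *For every nondeterministic multitape machine there are a checker and a constant $c_0$ with the following property. Given an input $x$, a number $T$, and $k\le t$ with $tk\ge c_0$, put $h=\lceil T/(tk)\rceil$. One can list $2^{O(h)}$ networks, each in time polynomial in $|x|+T+t$, with $O(h)$ vertices and edges and $O(|x|)$ pins. If the machine accepts $x$ within $T$ steps, one of them has a solution. If it does not accept $x$, none has.*

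*Proof.* We may assume that the tapes are infinite in both directions and that the accepting state loops. Put $b=\lfloor tk/c_0\rfloor$. Divide each tape into segments of $b$ cells, and time into $\lceil T/b\rceil=O(h)$ phases of $b$ steps.

Enumerate, for every phase and tape, the segment in which the head starts the phase. Consecutive choices differ by at most one, so there are $2^{O(h)}$ possibilities. During a phase, a head stays in the *window* formed by its starting segment and the two neighbouring segments.

For each possibility, build a block system with one variable per phase. The variable records the state, the head offsets and the window contents at both ends of the phase, together with the $b$ transitions taken. These fit in $tk$ bits if $c_0$ is large enough. The constraints say that:

1. the transitions lead from the recorded start of the phase to its recorded end;
2. states and head positions agree between consecutive phases, the first phase starts in the initial state and positions, and the last ends in the accepting state;
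3. each segment of a window starts with the contents it had at the end of the latest earlier phase whose window included it, or with its initial contents if there is no such phase.

The first constraint is in logspace. A head position is a sum of recorded moves, and a scanned symbol is either the last one written there or the recorded starting symbol. The other constraints are comparisons. Each variable occurs in boundedly many constraints. Parameter strings are needed only for the segments that contain $x$, and their total length is $O(|x|)$.

An accepting run of at most $T$ steps solves the system for its head movements. Conversely, the phases of any solution concatenate to an accepting run. ◁

*Proof of Theorem 3.7.* Let $\nu$ be the input length.

For (a), apply Lemma 4.5 with $T=O(\nu^3)$ and $t=k=\nu$. By Lemma 4.2, acceptance reduces to $2^{O(\nu)}$ instances of *Sat*, each of size $O(\nu)$. Solving them all takes time $2^{o(\nu^3)}$.

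For (b), argue in the same way with $T=O(\nu^2)$, $t=\nu$, $k=1$ and the ALC version.

For (c), take $T=O(\nu^2)$, $k=1$ and a large constant $t$. The TBox is then fixed. There are $2^{O(\nu^2/t+1)}$ ABoxes, each of size $O(\nu^2/t+\nu)$, with implied constants independent of $t$. For large enough $t$, the total time is $O(2^{\varepsilon\nu^2})$. ◁

## 5 Conclusions

The product of individuals, concepts and roles in Nguyen's bound cannot be removed by analytic calculi. In the worst case his cut-free procedure is optimal among them, up to a constant factor in the exponent, even if they use analytic cuts, fresh individuals and learned conflicts. Its exponent is also optimal among all deterministic algorithms, unless exhaustive search can be beaten for every nondeterministic cubic-time machine. The step from a quadratic to a cubic exponent needs transitive roles, inverse roles and role hierarchies together.

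Two questions remain open. The first is whether Theorem 3.4 still holds with cuts on arbitrary Boolean combinations of concepts from $\mathit{cl}$. Our proof uses the fact that each assertion depends on a single star. The second is whether the logarithmic factors in Theorem 3.6 can be removed.
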